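# Approximation Schemes for Scheduling Independent Malleable Tasks on Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A malleable task may run on any number of processors, fixed when it starts. On a mesh, these processors must form a submesh. We consider independent monotonic tasks whose execution times depend only on the number of processors. For every fixed dimension and every fixed $\varepsilon>0$, we show that the makespan can be approximated within $1+\varepsilon$ in time polynomial in the numbers of tasks and processors. The algorithm is a dual approximation that looks for a schedule made of a bounded number of containers. The bound comes from a compactness argument and is not explicit. For arbitrary tasks we give an explicit scheme, which lengthens each side of the mesh by a factor $1+\varepsilon$. It rests on a dual approximation scheme for packing boxes in any fixed dimension, which also approximates the smallest enclosing box within $1+\varepsilon$.

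**Key words.** Scheduling, malleable tasks, mesh, dual approximation, multidimensional packing

**AMS subject classifications.** 68W25, 90B35, 52C17

## 1. Introduction

The model of *malleable tasks*, now often called moldable tasks, summarizes the communications of a parallel program by its execution time on $p$ processors. This is realistic when the processors of a task are close to one another. The $(\frac32+\varepsilon)$-approximation of Mounié, Rapine and Trystram [15] provides such locality on a line, since it gives each task an interval of processors. Many machines are instead wired as meshes, where the counterpart of an interval is a submesh. A schedule is then a packing of boxes in dimension at least three. To our knowledge, only constant guarantees were known in this setting.

A *mesh* of dimension $k$ is a set $\{1,\dots,M_1\}\times\dots\times\{1,\dots,M_k\}$ of $m=\prod_i M_i$ identical processors. A *submesh* is a product of intervals. We are given $n$ independent tasks $T_j$, each with the table of its execution times $t_j(1),\dots,t_j(m)>0$. A schedule must satisfy two constraints:

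- Task $T_j$ occupies a submesh $B_j$ without interruption for a time $t_j(|B_j|)$.
- Tasks that share a processor run at disjoint times.

The goal is to minimize the makespan. Our first result concerns the monotonic tasks of [15], for which more processors never increase the time and never decrease the work.

**THEOREM 1.1.** *For every fixed $k\ge1$ and $\varepsilon>0$, there is a polynomial-time algorithm that schedules monotonic tasks, given by their tables $t_j(1),\dots,t_j(m)$, on a $k$-dimensional mesh with makespan at most $1+\varepsilon$ times the optimum on that mesh.*

The algorithm needs an integer $N(k,\varepsilon)$, which also determines the degree of the polynomial. We prove that this integer exists, but we do not know how to compute it.

The comparison has to be with the optimum on the mesh. For example, two tasks with tables $(3,\frac32,1,1)$ and $(1,1,1,1)$ need time $1$ on a line of four processors and time $\frac32$ on a $2\times2$ mesh.

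Our second result has explicit constants and needs no monotony. All boxes are axis-parallel and are packed by translation.

**THEOREM 1.2.** *Fix $D\ge1$ and $\varepsilon>0$. Given $n$ finite lists of $D$-dimensional boxes and an integer $b\le n$, one can either pack one box from each list into $b$ cubes of side $1+\varepsilon$, or answer correctly that no such choice fits into $b$ unit cubes. The running time is $(b+1)^{f(D,\varepsilon)}$, with $f$ computable, times a polynomial in the input size whose degree does not depend on $\varepsilon$.*

**COROLLARY 1.3.** *For every fixed dimension and $\varepsilon>0$, the following can be done in polynomial time.*

*(a) Suppose that the platform consists of identical meshes, that each task runs inside one mesh, and that each task has a list of allowed submesh shapes with arbitrary execution times. One can find a schedule on meshes with sides $\lfloor(1+\varepsilon)M_i\rfloor$ whose makespan is at most $1+\varepsilon$ times the optimum on the original meshes.*

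*(b) Given boxes can be packed into an enclosing box whose volume is at most $1+\varepsilon$ times the minimum.*

Section 2 reviews earlier work and gives the basic properties. Section 3 proves Theorem 1.1. Section 4, which can be read independently, proves Theorem 1.2 and its corollary.

## 2. Preliminaries on Malleable Tasks and Meshes

### 2.1. Related works

When a task may use any set of processors, monotonic tasks admit an approximation scheme, by the results of Jansen and Thöle [10] and Jansen and Land [7].

On a line, the guarantee of [15] has been lowered by fast algorithms to $1.4593+\varepsilon$ [8] and then to $1.4353+\varepsilon$ [4]. Jansen and Rau [9] reach $\frac54+\varepsilon$ in time polynomial in $n$ and $m$, without monotony. For such general tasks no ratio below $\frac54$ is possible unless $\mathcal P=\mathcal{NP}$ [5], so the additional processors in Corollary 1.3(a) cannot be dropped. For monotonic tasks, [8] lists the existence of a scheme as open already on the line. Our concern is dimension two and above.

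Li and Cheng [13] studied rigid tasks on two-dimensional meshes as a three-dimensional packing problem and obtained constant guarantees. The allotment selection of Ludwig and Tiwari [14] carries such bounds over to malleable tasks. For rectangles, Bansal, Correa, Kenyon and Sviridenko [1] showed how to use the optimal number of slightly enlarged bins, and deduced a scheme for the smallest enclosing rectangle. Their scheme in higher dimension is restricted to cubes. For the smallest enclosing box in dimension three, the best guarantee we know of is $3+\varepsilon$, due to Kar, Khan and Rau [11].

Several of our tools are standard:

- containers and the removal of an intermediate scale [1, 10];
- the grouping of equal cross-sections of a packing [12];
- the compression of wide monotonic tasks [7].

Two steps are specific to higher dimension.

- On a mesh without spare processors, long tasks that use few processors can be neither compressed nor postponed, and may interlock throughout the mesh. We confine this interlocking to a corner of bounded size. The argument is in the spirit of the finite basis theorem of de Bruijn and Klarner [2].
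- General boxes may be long along different sets of axes. We bound the complexity of their arrangement by applying Carathéodory's theorem to each axis in turn. For a single axis, this is the basic-solution argument of [12].

### 2.2. Notations and basic properties

The work of $T_j$ on $p$ processors is $w_j(p)=p\,t_j(p)$.

**DEFINITION 2.1 (Monotony).** *A task is monotonic if $t_j$ is non-increasing and $w_j$ is non-decreasing.*

**DEFINITION 2.2 (Canonical number of processors [15]).** *We write $\gamma(j,h)$ for the least $p$ such that $t_j(p)\le h$. If there is none, both $\gamma(j,h)$ and the corresponding work are $+\infty$.*

Monotony gives, for all $p$ and $q$,
$$t_j(p)\le \max(1,q/p)\;t_j(q).\tag{2.1}$$

Our first property says that a submesh can be shared in any proportions, provided that all shares are large.

**PROPERTY 1.** *For all $k$ and $0<\varepsilon<1$ there is an integer $K=K(k,\varepsilon)\ge1/\varepsilon$ with the following property. Given a $k$-dimensional submesh $B$ and numbers $x_j\ge K$ with $\sum_j x_j\le|B|$, one can find in polynomial time disjoint submeshes of $B$ of sizes at least $(1-\varepsilon)x_j$.*

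*Proof.* For $k=1$, use intervals of lengths $\lfloor x_j\rfloor$. For $k>1$, put $w=\lceil3/\varepsilon\rceil$, $K'=K(k-1,\varepsilon/3)$ and $K=\max(w^k,4wK')$. The longest side $b$ of $B$ is at least $w$. Let $a=|B|/b$ and $y_j=(1-1/b)x_j/a$, so that $\sum_j y_j\le b-1$.

A request with $y_j\ge w$ forms a group by itself. The others are gathered greedily into groups whose total $Y=\sum y_j$ lies in $[w,2w)$, except possibly for one group with $Y<w$. Along the longest side, give this exceptional group a slice of thickness $\lceil Y\rceil$, and every other group a slice of thickness $\lfloor Y\rfloor$. These slices fit in $B$.

In a group of several requests, divide the cross-section by induction, using the requests $ay_j/Y\ge x_j/(4w)\ge K'$. Each request receives at least $(1-\varepsilon/3)^3x_j\ge(1-\varepsilon)x_j$ processors. □

**PROPERTY 2.** *Suppose that monotonic tasks have allotments $p_j$ with $t_j(p_j)\le h$ and total work at most $hm$. Then they can be scheduled on the mesh with makespan at most $2^{k+1}h$, in polynomial time.*

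*Proof.* Take a submesh of $m'\ge m/2^k$ processors whose sides are powers of two. Repeated halving gives nested partitions of it into submeshes of sizes $m',m'/2,\dots,1$. Allot to $T_j$ the largest power of two $q_j\le\min(p_j,m')$. Its work does not increase, and its time is at most $2^kh$ by (2.1).

Place the tasks by non-increasing $q_j$, each on a part of size $q_j$ that becomes free first. All processors of such a part have the same load, so no idle time is created. Hence every task starts by time $hm/m'\le2^kh$. □

Suppose that the points of a $k$-dimensional discrete box carry colours. To *sort* the box is to permute the colours so that each one occupies consecutive points in lexicographic order.

**PROPERTY 3.** *A sorted box with $c$ colours splits into at most $2kc$ boxes of one colour.*

*Proof.* A lexicographic prefix or suffix is a disjoint union of at most $k$ boxes, by induction on $k$. An interval that meets several hyperplanes $x_1=\text{const}$ consists of a suffix of one hyperplane, a box, and a prefix of another hyperplane. An interval inside one hyperplane is handled by induction. □

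## 3. Description of the scheduling algorithm

### 3.1. Principle

We use dual approximation [6]. Given a guess $d$, the algorithm either builds a schedule of length $(1+O(\varepsilon))d$, or answers correctly that none of length $d$ exists. The constant in $O(\varepsilon)$ depends only on $k$.

The optimum lies between $\omega=\max_j t_j(m)$ and $n\omega$. Trying the guesses $\omega(1+\varepsilon)^l$ in increasing order, and rescaling $\varepsilon$, therefore proves Theorem 1.1. In this section we normalize $d=1$, assume $\varepsilon\le1/10$, take $K$ from Property 1, and put $\rho=1/(1-6\varepsilon)$.

### 3.2. Structure of a near-optimal schedule

**DEFINITION 3.1 (Containers and plans).** *A container is a submesh $B$ together with a time interval, whose length $h$ is its height. There are three kinds.*

- *A **shelf** accepts a set of tasks if $\sum_j\max(K,\gamma(j,h))\le|B|$.*
- *A **row** is cut by a regular grid into $r$ submeshes of $q$ processors, called lanes. It accepts at most $r$ tasks, each with $t_j(q)\le h$.*
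- *A **pile** is cut into lanes in the same way. It accepts a set of tasks if each has $t_j(q)\le\varepsilon h$ and $\sum_jt_j(q)\le rh$.*

*A plan is a family of containers in which any two that share a processor have disjoint time intervals. The plan is valid if the tasks can be partitioned into sets accepted by its containers and one further set, the **reserve**, for which $\sum_jw_j(\gamma(j,\varepsilon))\le\varepsilon m$.*

**LEMMA 3.2.** *There is an integer $N=N(k,\varepsilon)$ such that every monotonic instance with a schedule of length at most $1$ has a valid plan of length at most $\rho$ with at most $N$ containers.*

### 3.3. Algorithm

1. Enumerate the plans with at most $N$ containers whose dates are multiples of $\varepsilon/(2N)$ in $[0,\rho+\varepsilon]$.
2. For each plan, look for a partition of the tasks by dynamic programming over the vector of loads. Times in a pile of height $h$ are rounded down to multiples of $\varepsilon h/n$. Works in the reserve are rounded down to multiples of $\varepsilon m/n$.
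3. If a partition is found, stretch the plan by $1+2\varepsilon$, fill the containers, and append the reserve. If none is found for any plan, answer NO.

There are $m^{O(N)}$ plans, up to a constant factor, and $(nm/\varepsilon)^{O(N)}$ load vectors. The running time is thus polynomial.

Suppose that a schedule of length $1$ exists. In the plan of Lemma 3.2, round every gap between consecutive dates up to a multiple of $\varepsilon/(2N)$. The length grows by at most $\varepsilon$. No height decreases, so the plan stays valid, and the algorithm does not answer NO.

Conversely, suppose that a partition is found.

- A shelf is executed in time $h/(1-\varepsilon)$, by Property 1 and (2.1).
- A row is executed in time $h$.
- The true load of a pile is at most $(r+\varepsilon)h$, so list scheduling on its lanes takes at most $(1+2\varepsilon)h$.
- The reserve has work at most $2\varepsilon m$, so Property 2 applies with $h=2\varepsilon$.

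The makespan is at most $(1+2\varepsilon)(\rho+\varepsilon)+2^{k+2}\varepsilon$. It remains to prove Lemma 3.2.

### 3.4. Passing to a sequence of instances

Assume that the lemma fails. Then for every integer $s$ there is an instance that has a schedule of length at most $1$, but no valid plan of length at most $\rho$ with at most $s$ containers. We will build such plans, with a bounded number of containers, for infinitely many $s$. This is a contradiction.

From now on, "bounded", "constant" and all asymptotic notation refer to $s\to\infty$. Constants may depend on the sequence. We pass to subsequences freely and omit the index $s$. Whenever a bounded number of objects is defined, we make their number constant and number them. We may then assume that each of their integer parameters is constant or tends to infinity, and that each ratio we consider converges in $[0,+\infty]$.

**LEMMA 3.3.** *Suppose that each instance has finitely many items, with values in $(0,1]$ and non-negative weights of total at most $1$. For every $\theta>0$ there are a constant $a\in(0,\theta]$ and, along a subsequence, numbers $a_s\to0$ such that the items with value in $[a_s,a)$ weigh at most $\theta$.*

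*Proof.* Let $F_s(r)$ be the weight of the items of value at least $1/r$. By diagonal extraction, $F_s(r)\to F(r)$ for every integer $r$. The sequence $F(r)$ increases to a limit $F\le1$. Choose $r\ge1/\theta$ with $F(r)>F-\theta/2$. Let $r_s\to\infty$ so slowly that $F_s(r_s)\to F$. Take $a=1/r$ and $a_s=1/r_s$. □

### 3.5. Piling up the plates

Let $p_j$ and $\tau_j$ be the number of processors and the duration of $T_j$ in the given schedule. Apply Lemma 3.3 with weights $p_j\tau_j/m$ and $\theta=\varepsilon/4$, first to the values $\tau_j$ and then to the values $p_j/m$. We obtain constants $\delta,\mu$ and sequences $\delta_s,\mu_s\to0$. A task is

- *long* if $\tau_j\ge\delta$;
- a *plate* if $\tau_j<\delta_s$ and $p_j\ge\mu m$;
- *dust* if $\tau_j<\delta_s$ and $p_j<\mu_sm$.

The other tasks have total work at most $\varepsilon m/2$ and go to the reserve. Every task that we send to the reserve has $\tau_j\le\varepsilon$, so it contributes at most $p_j\tau_j$ there.

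Cut $[0,1]$ into a constant number of equal *periods* of length at most $\varepsilon\delta/2$. The *window* of a long task is the union of the periods contained in its execution interval. Its length is at least $(1-\varepsilon)\tau_j$. We regard a long task as occupying its processors only during its window. A final stretch by $\rho$ will restore the missing time.

Cut axis $i$ into intervals of length $\lceil\varepsilon\mu M_i/(2k)\rceil$, the last one possibly shorter. This grid has bounded size. Trim the submesh of each plate to the largest union of grid boxes that it contains. Its side along axis $i$ is at least $\mu M_i$ and loses at most $\varepsilon\mu M_i/k$. So the plate keeps at least $(1-\varepsilon)p_j$ processors.

The *configuration* at a given time is the set of trimmed submeshes of the running plates. The number of configurations is bounded. Inside each period, reorder time so that each configuration occupies one interval, called a *phase*. For each phase and each submesh in its configuration, create a pile with one lane. The processors of this pile have no window in that period.

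Discard the piles whose height tends to $0$. Distribute the plates greedily among the remaining piles on their trimmed submesh, keeping $\sum\tau_j\le h$ in each pile. Before the discarding, the total height available on a submesh was exactly the total duration of its plates. The plates left over therefore have total duration $o(1)$ and work $o(m)$. They go to the reserve.

If $m$ is bounded, the proof ends here. There is no dust for large $s$, and there are at most $m/\delta$ long tasks. Give each long task a one-lane row on its own submesh and window. After a stretch by $\rho$, the plan is valid by (2.1).

We may thus assume that $m\to\infty$, and number the axes so that $M_1\to\infty$.

### 3.6. Gathering the wide tasks and the dust

For a window $I$, let $A_I$ be the sum of $p_j$ over the long tasks with window $I$ and $p_j\ge2K$. If $A_I\to\infty$, these tasks are called *wide*. All other long tasks are *narrow*. Narrow tasks have bounded $p_j$.

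Consider a window with $A_I\to\infty$, and let $x$ be the limit of $\max p_j/A_I$ over its wide tasks.

- If $x=0$, all these tasks are called *fine*.
- If $x>0$, apply Lemma 3.3 with values and weights $p_j/A_I$ and with $\theta=\varepsilon x/2$. Tasks of value at least $a$ are *anchors*, and tasks of value below $a_s$ are *fine*. Each anchor receives a shelf on its own submesh and window. The largest task is an anchor. Add to its shelf the tasks that are neither anchors nor fine. Their total size is at most $\varepsilon$ times the size of this shelf.

There are boundedly many anchors, and their sizes tend to infinity. The largest fine task with window $I$ has size $o(A_I)$.

The *history* of a processor is the list of windows of the long tasks that it executes. Each window is marked "anchor" or "other wide", or with the number $p_j$ if the task is narrow. The *label* of the processor is the part of its history that concerns narrow tasks. It is a set of pairs $(I,q)$, possibly empty. Histories and labels range over fixed finite sets.

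Cut the mesh along the grid of Section 3.5 and along the hyperplanes supporting the faces of the anchors. Sort the histories inside each resulting box. By Property 3, the mesh now splits into boundedly many submeshes with a single history, called *zones*.

The submesh of an anchor or of a pile is a union of sorted boxes, so these containers remain in place without conflict. The other long tasks lose their submeshes, but the number of processors with each history is unchanged. In the next two steps we use only the zones whose size tends to infinity.

*Fine tasks.* Create a shelf with interval $I$ on every zone whose history contains $I$ marked "other wide". Fill these shelves greedily with the fine tasks of window $I$, keeping $\sum p_j\le|B|$. The tasks left over have total size $o(A_I)$.

The shelves of window $I$, including those of the anchors, are bounded in number and have total size $A_I-O(1)$. The largest therefore has size $\Omega(A_I)$, and we give it the leftover tasks. For large $s$, every shelf satisfies
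$$\textstyle\sum_j p_j\le(1+2\varepsilon)|B|.\tag{3.1}$$

*Dust.* A pair (zone, phase) is *free* if it meets no pile and no window in the history of the zone. Any other pair is entirely covered. Our rearrangements preserve the volume covered by windows and do not increase the volume covered by plates. The free pairs therefore have total volume at least the work of the dust, minus $O(1)$ for the unused zones.

Let $r$ be the number of free pairs and let $L=\lceil2K/\varepsilon\rceil$. Fix a constant $h_0>0$ with $(r+L)h_0\le\varepsilon/4$. Cut the free pairs into pieces of height $h_0$, which loses volume at most $rh_0m$.

Divide the dust into $L+1$ classes. Class $0$ contains the tasks with $p_j\tau_j\ge2Kh_0$. Any other task belongs to class $q=\min(p_j,L)$. Fill the pieces with one class after another. Open a new piece when the class changes, or when the next task would violate
$$\textstyle\sum_jp_j\tau_j\le|B|h_0.\tag{3.2}$$
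Changes of class waste at most $Lh_0m$. The second rule wastes $o(m)$ in each of boundedly many pieces. The dust left over has work at most $\varepsilon m/4+o(m)$ and goes to the reserve.

Pieces of class $0$ will be shelves. Pieces of class $q\ge1$ will be piles with lanes of $q$ processors.

The reserve is now complete. Its work is at most $3\varepsilon m/4+o(m)\le\varepsilon m$. We have boundedly many containers, and the sizes of their submeshes tend to infinity. By construction they satisfy:

**(C)** *The containers form a plan. The interval of each container is disjoint from all windows in the labels of its processors.*

### 3.7. Aligning the containers

The narrow tasks will be placed on segments of a constant number $\Lambda$ of processors. We first move the containers so that they are unions of such segments. A container may be thin along some axes, so rounding its boundary is not enough.

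**LEMMA 3.4.** *Let $\Lambda\ge1$ and $z\ge0$ be constant integers, and let $B_1,\dots,B_r$ be a constant number of submeshes whose sizes tend to infinity. Along a subsequence there are submeshes $B'_1,\dots,B'_r$, a bounded number of disjoint submeshes $Z$ called bricks, and pairwise disjoint sets $S(Z)$ of processors, such that:*

1. *each $B'_u$ is a union of bricks, and $|B'_u|\ge(1-2\varepsilon)|B_u|$;*
2. *each brick projects on axis $1$ to an interval $(z+a\Lambda,\,z+a'\Lambda]$ with integers $0\le a<a'$;*
3. *$|S(Z)|-|Z|\to\infty$;*
4. *if $Z\subseteq B'_u$, then $S(Z)\subseteq B_u$.*

*Proof.* Put two submeshes in the same *family* if, along every axis, the ratio of their sides has a finite positive limit. Order the families lexicographically by the orders of growth of their sides. If $B$ belongs to an earlier family than $\tilde B$, then some side of $B$ is negligible compared with the same side of $\tilde B$. Hence
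$$|B\cap\tilde B|=o(|\tilde B|).\tag{3.3}$$

Fix a family, and let $b_1,\dots,b_k$ be the sides of one of its members. We choose scaling factors $\alpha_i$ with $\prod_i\alpha_i=1-\varepsilon$.

*Case 1: $\prod_ib_i=\Theta(m)$.* Then $b_i=\Theta(M_i)$ for all $i$, so at most one family is in this case. Take $\alpha_1=1-\varepsilon$ and $\alpha_i=1$ for $i>1$.

*Case 2: $\prod_ib_i=o(m)$.* Let $J$ be the set of axes with $M_i\to\infty$, so that $1\in J$. The number $v=(1-\varepsilon)\prod_{i\in J}b_i$ tends to infinity and is $o(\prod_{i\in J}M_i)$. Let $R\to\infty$ so slowly that $R^2\le M_i$ for $i\in J$ and
$$R^{|J|}\le v\le\prod_{i\in J}(M_i/R).$$
By continuity there are reals $c_i\in[R,M_i/R]$, for $i\in J$, with product $v$. Take $\alpha_i=c_i/b_i$ for $i\in J$ and $\alpha_i=1$ otherwise.

In both cases $\alpha_1b_1\to\infty$. For each $i>1$, either $\alpha_i=1$ or $\alpha_ib_i\to\infty$.

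On axis $i$, the endpoints of the members of the family cut the union of their projections into boundedly many intervals, each of length $O(b_i)$. Delete those of length $o(b_i)$. Replace each remaining length $\ell$ by $\lfloor\alpha_i\ell\rfloor$ if $i>1$, and by $\Lambda\lfloor\alpha_1\ell/\Lambda\rfloor$ if $i=1$. Lay the new intervals end to end in their original order.

Every product $Y$ of remaining intervals has size $\Theta(\prod_ib_i)$. Its image $Z$ has size $(1-\varepsilon+o(1))|Y|$. The bricks of the family are the images of the products $Y$ that lie in some member. Let $B'_u$ be the union of the images of the products that lie in $B_u$. This is a submesh of size $(1-\varepsilon+o(1))|B_u|$, which gives item 1.

Along an axis $i>1$, the new family has length at most $M_i$ for large $s$. Along axis $1$, its length is at most $(1-\varepsilon)M_1$ in Case 1 and is $o(M_1)$ in Case 2. The families therefore fit one after another along axis $1$, starting at $z$. This gives item 2.

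Finally, let $S(Z)$ be $Y$ minus all members of earlier families. These sets are pairwise disjoint and satisfy item 4. By (3.3), $|S(Z)|=(1-o(1))|Y|$, which gives item 3. □

### 3.8. Restoring the narrow tasks

Let $\Lambda$ be a constant common multiple of $1,\dots,L$ and of the sizes of all narrow tasks. Let $n_\lambda$ be the number of processors with label $\lambda$. Sorting did not change these numbers. The number of narrow tasks with window $I$ and $q$ processors is
$$\frac1q\sum_{\lambda\ni(I,q)}n_\lambda.\tag{3.4}$$

Pass to a subsequence on which all $M_i$ and all $n_\lambda$ are non-decreasing and have constant residues modulo $\Lambda$. Let $M_i^\circ$ and $n_\lambda^\circ$ be their values in the **first instance** of this subsequence. The original schedule of that instance will serve as a fixed pattern for the later ones.

In a later instance, consider the corner $\prod_i[1,M_i^\circ]$. For each narrow task of the first instance, create in this corner a one-lane row with the same submesh and window. The rest of the mesh is the disjoint union of the submeshes
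$$R_i=\prod_{l<i}[1,M_l^\circ]\times(M_i^\circ,M_i]\times\prod_{l>i}[1,M_l],\qquad i=1,\dots,k.$$
Since $\Lambda$ divides $M_i-M_i^\circ$, the submesh $R_i$ is tiled by *bars* of $\Lambda$ consecutive processors along axis $i$. The total number of bars is $\sum_\lambda(n_\lambda-n_\lambda^\circ)/\Lambda$.

Apply Lemma 3.4 to the submeshes of the shelves and piles, with $z=M_1^\circ$. Move each container from $B_u$ to $B'_u$, keeping its time interval. If $B'_u$ and $B'_v$ meet, they share a brick, so $B_u$ and $B_v$ meet by items 3 and 4. The containers thus still form a plan. By item 2, every brick is a union of bars of $R_1$.

We now give each label $\lambda$ to exactly $(n_\lambda-n^\circ_\lambda)/\Lambda$ bars, in such a way that every bar of a brick $Z$ gets a label occurring in $S(Z)$.

Set aside $n_\lambda^\circ$ processors of each label. In each $S(Z)$, gather the other processors into groups of $\Lambda$ with a common label. Only boundedly many processors of $S(Z)$ are set aside or left ungrouped. By item 3 there are at least $|Z|/\Lambda$ groups for large $s$, and we use one group to label each bar of $Z$. All the groups are disjoint, so no label exceeds its quota. The remaining quotas are given arbitrarily to the bars outside the bricks.

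The bars outside the bricks form boundedly many submeshes. In each of these and in each brick, sort the labels, treating bars as points. By Property 3 we obtain boundedly many submeshes, each made of parallel bars with one label $\lambda$. On such a submesh create, for each $(I,q)\in\lambda$, a row with interval $I$. Its lanes are obtained by cutting the bars into segments of $q$ processors.

These rows do not conflict with one another, because the windows in a label are disjoint. Suppose that one of them meets $B'_u$. Its label then occurs in some $S(Z)\subseteq B_u$, so by (C) there is no conflict with that container.

Counting the corner, the number of lanes with window $I$ and $q$ processors is
$$\frac1q\sum_{\lambda\ni(I,q)}n^\circ_\lambda+\frac1q\sum_{\lambda\ni(I,q)}(n_\lambda-n^\circ_\lambda).$$
This equals (3.4). Every narrow task therefore gets its own lane, with its original number of processors.

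### 3.9. The plan is valid

Stretch time by $\rho$. Consider a container that had height $h$ before the stretch. If it is a shelf or a pile, its submesh was moved from $B$ to $B'$, with $|B'|\ge(1-2\varepsilon)|B|$. The following holds for large $s$.

- *Narrow tasks.* Each has $\tau_j\le h/(1-\varepsilon)\le\rho h$.
- *Wide tasks.* Put $p'_j=\lfloor(1-4\varepsilon)p_j\rfloor$. Since $p_j\ge2K\ge2/\varepsilon$, we have $p'_j\ge(1-5\varepsilon)p_j\ge K$. By (3.1), $\sum p'_j\le|B'|$. By (2.1), $t_j(p'_j)\le h/((1-\varepsilon)(1-5\varepsilon))\le\rho h$.
- *Plates.* We have $|B'|\ge(1-3\varepsilon)p_j$, so $t_j(|B'|)\le\rho\tau_j$. These times sum to at most $\rho h$. Each is at most $\varepsilon\rho h$, since $\delta_s\to0$ and $h$ is bounded away from $0$.
- *Dust of class $0$.* Put $p'_j=\lfloor(1-2\varepsilon)p_j\tau_j/h_0\rfloor$. Then $p_j\ge p'_j\ge(1-3\varepsilon)p_j\tau_j/h_0\ge K$. Hence $t_j(p'_j)\le p_j\tau_j/p'_j\le\rho h_0$, and $\sum p'_j\le|B'|$ by (3.2).
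- *Dust of class $q\ge1$.* The side of $B'$ along axis $1$ is a multiple of $\Lambda$, so $B'$ splits into $|B'|/q$ lanes. We have $t_j(q)\le\max(\tau_j,p_j\tau_j/L)\le\varepsilon h_0$. By work monotony and (3.2), $\sum t_j(q)\le|B|h_0/q\le(|B'|/q)\rho h_0$.

The plan is valid, has length at most $\rho$, and has a bounded number of containers. This contradicts the choice of the sequence, and proves Lemma 3.2 and Theorem 1.1. □

## 4. Arbitrary tasks with spare processors

Without monotony the tasks cannot be reshaped, and we have to pack general boxes.

### 4.1. Packing small and thin boxes

Both lemmas follow the classical packing by layers [3, 13]. Their proofs are polynomial algorithms.

**LEMMA 4.1.** *Let $Q$ be a box of dimension $e\ge1$ with sides at most $1$. Boxes with sides at most $\nu\le1$ and total volume $V\le\operatorname{vol}(Q)-2e\nu$ can be packed in $Q$.*

*Proof.* The case $e=1$ is clear. Otherwise let $a$ be the volume of the base of $Q$ and $h$ its height. We may assume $V>0$, so that $a,h>2e\nu$.

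Order the boxes by non-increasing height. Cut the list into maximal runs of total base volume at most $a-2(e-1)\nu$. By induction each run forms a layer. Every layer except the last has base volume above $a'=a-(2e-1)\nu$, and its boxes are at least as high as the next layer. The total height is thus at most $\nu+V/a'$. This is at most $h$, because $a'(h-\nu)\ge ah-2e\nu$. □

**LEMMA 4.2.** *Boxes of dimension $D$ with sides at most $1$, last side at most $h$ and total volume $V$ can be packed in $[0,1]^{D-1}\times[0,6^{D-1}(V+h)]$.*

*Proof.* The case $D=1$ is clear. Otherwise order the boxes by non-increasing last side. Cut the list into runs of total base volume in $[1,2)$, the last run possibly smaller.

By induction, the bases of a run fit in a strip of length $3\cdot6^{D-2}$. Cut this strip at the integers, and use one more unit cube for the bases that cross each cut. The run then needs at most $6^{D-1}$ layers, each as high as its first box. The heights of the first boxes of all runs sum to at most $h+V$. □

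### 4.2. Structure of a packing

Assume $\varepsilon\le1$, and delete from the lists all boxes with a side above $1$. Put $\eta=\varepsilon/(2\cdot6^D)$. To a number $\delta\in(0,\eta]$ we associate
$$G=\Big\lceil\frac{2}{\eta\delta}\Big\rceil,\qquad P=\big((2G^2)^D+G\big)^D,\qquad \nu=\frac1{G\lceil10DP/\eta\rceil}.$$
Thus $\nu<\delta$ and $10DP\nu\le\eta$. Let $\delta_0=\eta$, and let $\delta_{l+1}$ be the number $\nu$ associated with $\delta_l$.

In this section, a *container* is a box $Q$ with sides $Q_i$, together with a set $X$ of axes.

- It *admits* a box with sides $x_i$ if $(1-\eta)x_i\le Q_i$ for $i\in X$ and $x_i\le\nu$ for $i\notin X$.
- The *size* of this box in $Q$ is $\prod_{i\in X}Q_i\prod_{i\notin X}x_i$.
- The *capacity* of $Q$ is its volume.

Since $(1-\eta)^D\ge\frac12$, the volume of an admitted box is at most twice its size. If $X$ contains all the axes, the size equals the capacity. Otherwise the size is at most $\nu$.

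The *reserve* admits the boxes that have a side at most $\eta$. Their size there is their volume, and its capacity is $2\eta b$.

**LEMMA 4.3.** *Suppose that a set of boxes fits in $b$ unit cubes. Then for some $\delta=\delta_l$ with $l<\lceil D/\eta\rceil$, one can choose in each cube at most $P$ disjoint containers, with coordinates that are multiples of $\nu$, so that the boxes can be assigned to the containers and the reserve within their capacities.*

*Proof.* The ranges $(\delta_{l+1},\delta_l]$ are disjoint, and a box has sides in at most $D$ of them. For one range $(\nu,\delta]$, the boxes with a side in it therefore have volume at most $\eta b$. They go to the reserve. Every remaining side is either *long* (above $\delta$) or at most $\nu$.

Consider one cube, and take all boxes half-open. Cut each axis into $G$ equal intervals. Trim each long side to the union of the intervals that it contains, which keeps a fraction at least $1-\eta$ of it.

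The *type* $\sigma$ of a box consists of its set $X$ of long axes and of its trimmed projections $E_i$ for $i\in X$. There are at most $(2G^2)^D$ types. Let $U_\sigma$ be the union of the trimmed boxes of type $\sigma$. These sets are pairwise disjoint, and
$$U_\sigma=\prod_{i\in X}E_i\times W_\sigma\tag{4.1}$$
for some set $W_\sigma$ in the remaining coordinates.

Start with the Lebesgue measure on each axis. For $i=1,\dots,D$ in turn, we replace the measure on axis $i$ by one with small support, preserving the product measure of every $U_\sigma$ and the mass $1/G$ of every interval.

To do this, associate a vector with each point $x$ of axis $i$. It lists the measures of the sections of the sets $U_\sigma$ at $x$, under the current measures on the other axes. It also lists the indicators at $x$ of the $G$ intervals. This vector takes finitely many values, and its integral is the list of quantities to preserve. By Carathéodory's theorem for cones, the integral is a non-negative combination of at most $(2G^2)^D+G$ of these values. The coefficients define the new measure.

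Now cut each of the $G$ intervals of axis $i$ into pieces whose lengths are the masses of the support points in that interval. Let $\varphi_i$ map each piece to its support point, and let $\varphi=(\varphi_1,\dots,\varphi_D)$. The pieces divide the cube into at most $P$ cells. The sets $\varphi^{-1}(U_\sigma)$ have three properties.

- They are pairwise disjoint unions of cells.
- Each has the same volume as $U_\sigma$, since $\varphi$ maps the Lebesgue measure to the final product measure.
- Each still has the form (4.1) with the same $E_i$, since $\varphi_i$ maps each of the $G$ intervals into itself.

Hence $\varphi^{-1}(U_\sigma)$ splits into containers of the form $\prod_{i\in X}E_i\times(\text{a product of pieces})$. There are at most $P$ containers in all. Those of type $\sigma$ admit the boxes of type $\sigma$, and their total capacity equals the total size of these boxes.

Trim the containers to multiples of $\nu$. This leaves the $E_i$ unchanged and costs each container at most $2D\nu$ in capacity. If all axes of a type are long, the type has one box and one container, and nothing is lost. For any other type, fill its containers greedily. The boxes left over have total size at most $(2D+1)\nu P$, and hence volume at most $\eta$, in each cube. They go to the reserve. □

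### 4.3. Algorithm

*Proof of Theorem 1.2.* Enumerate the values of $l$ and the families of containers allowed by Lemma 4.3. For one cube their number is a computable constant. Since the cubes are identical, there are at most $(b+1)^{f(D,\varepsilon)}$ choices.

For each choice, the size of a list in a container, or in the reserve, is the least size of a box of the list that is admitted there. Solve the linear program that assigns every list fractionally within the capacities. If all these programs are infeasible, answer NO. This answer is correct by Lemma 4.3.

Otherwise, round a feasible solution as Shmoys and Tardos do [16]. In each container and in the reserve, order the lists by non-increasing size and cut their fractions into consecutive slots of mass $1$, the last possibly lighter. This is a fractional matching of all the lists into the slots, so its support contains an integral one. A list matched to a slot is no larger than the average of the preceding slot. Every capacity is therefore respected if the first slot is not counted.

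A container whose set $X$ contains all the axes has at most one slot, so it receives at most one box. From any other container, remove the box of the first slot. Then remove boxes until none is left or Lemma 4.1 applies in the coordinates outside $X$. The removed size is at most $(2D+2)\nu$ per container, so the removed volume is at most $8DP\nu\le\eta$ per cube. After a dilation by $1/(1-\eta)$, the remaining boxes fit in their containers. Each cube now has side at most $1+\varepsilon/2$.

The removed boxes and those of the reserve have total volume at most $4\eta b$. Each has a side at most $\eta$, and thus volume at most $\eta$. Divide them greedily into $b$ groups of volume at most $5\eta$, one for each cube.

Within a group, assign each box to an axis along which its side is at most $\eta$. By Lemma 4.2, the boxes assigned to axis $i$ fit in a slice of unit cross-section and thickness $6^D\eta=\varepsilon/2$. Attach this slice beyond the upper face of the dilated cube along axis $i$. The $D$ slices are disjoint, and everything lies in a cube of side $1+\varepsilon$. □

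*Proof of Corollary 1.3.* (a) We may assume that there are at most $n$ meshes. For a guess $d$, represent a shape $a_1\times\dots\times a_k$ with time $t$ by the box with sides $(a_1/M_1,\dots,a_k/M_k,t/d)$. Apply Theorem 1.2 with $D=k+1$.

Scale the packing back, and round all positions along the mesh axes down to integers. Since the sides are integers, disjoint projections stay disjoint. We get a schedule of length $(1+\varepsilon)d$ on meshes with sides $\lfloor(1+\varepsilon)M_i\rfloor$. The optimum lies within a factor $n$ of the largest minimum execution time, so the search of Section 3.1 applies.

(b) Let $\ell_i$ be the largest side of an input box along axis $i$. An optimal enclosing box has its $i$-th side in $[\ell_i,n\ell_i]$. Guess each side from above within a factor $1+\varepsilon$, scale the guessed box to the unit cube, and apply Theorem 1.2 with $b=1$. The best result has volume at most $(1+\varepsilon)^{2D}$ times the minimum.

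In both parts it remains to rescale $\varepsilon$. □

## 5. Conclusion

For monotonic tasks whose times depend only on the number of processors, the optimal submesh schedule can be approximated arbitrarily well in every fixed dimension. For arbitrary tasks, the same accuracy is reached with slightly longer sides. Both algorithms have very large constants and are of theoretical interest only.

The first open question is whether $N(k,\varepsilon)$ has a computable bound. The main obstacle is the size of the corner in Section 3.8. It would also be interesting to know whether spare processors can be avoided on tori, or for monotonic tasks whose times depend on the shape of the submesh.
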